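# Unbiased Estimation in Impulsive Noise: Estimable Parameters and the Cost of Unknown Textures

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines which functions of the covariance structure can be estimated without bias from finitely many zero-mean complex compound Gaussian vectors (SIRV) with unknown textures. A scale-invariant parameter has a texture-free unbiased estimate if and only if it extends holomorphically, with polynomial growth, to the matrices whose numerical range avoids zero. These are exactly the scale-invariant parameters that are estimable in Gaussian noise of unknown power. The growth rate gives the number of data needed for a finite moment of order $q\in(1,\infty)$, up to an additive constant depending only on $q$ and on the dimension $m$.

An exact counterpart follows to the asymptotic rule that equates $n$ Gaussian data with $(m+1)n/m$ SIRV data. The mean of every scale-invariant, finite-variance statistic of $n$ Gaussian data is reproduced, for all covariance matrices, by a texture-free, finite-variance statistic of $4n/3+O(m^4)$ data. The ratio $4/3$ is optimal for every $m\ge2$, and it becomes $2q/(q+1)$ for a moment of order $q\in[1,\infty)$. Finally, for fixed $m$, every estimable parameter has an exactly unbiased estimate that is asymptotically equivalent to the Fixed Point plug-in estimate.

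**Index Terms**

SIRV, unbiased estimation, Barankin bound, Fixed Point estimate, finite-sample analysis, weighted integral formulas.

## I. INTRODUCTION

In Gaussian noise, inference on a covariance matrix rests on the Sample Covariance Matrix (SCM). Its Wishart distribution is known for every sample size, so that biases can be computed and often removed. Radar clutter and many other disturbances are too impulsive for this model. They are commonly described by *Spherically Invariant Random Vectors* (SIRV), in which each Gaussian vector has its own unknown power, called the texture [1].

In this context, the SCM is replaced by Tyler's estimate [2], also called the Fixed Point (FP) estimate [3]. Two conclusions of its analysis by Pascal, Forster, Ovarlez and Larzabal [4] motivate the present work. First, the FP estimate is unbiased at finite sample size, but under a normalization that involves the unknown matrix. This property does not pass to the filters, coherences or error probabilities computed from it. Second, in scale-invariant problems of dimension $m$, the FP estimate with $(m+1)n/m$ data is equivalent to the SCM with $n$ Gaussian data, but only asymptotically. One would like to know what can be estimated *exactly* without bias in SIRV noise, and with how many data.

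The comparison with the SCM has since been extended to other estimates [5], refined [6] and carried to large dimensions [7]. Optimal error bounds are also available [8]. All these results are approximations. Under the trace normalization, the bias of the normalized SCM has been corrected approximately [9], and that of the FP estimate has been bounded in large dimensions [10]. Exactly unbiased estimates of particular parameters are known in the related Cauchy model [11], [12].

The general question goes back to Halmos [13] and Barankin [14]. Barankin's criterion is necessary and sufficient, but it involves all linear combinations of test points and can seldom be evaluated. Analyticity is a familiar necessary condition (see [15] for a recent use), and Linnik [16] applied several complex variables to exponential families. The SIRV directions do not form an exponential family, so Laplace inversion does not directly produce estimates.

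The main contribution of this paper is to show that a *single complex* test point at a time is enough. The resulting elementary lower bound is attained, up to a polynomial factor and a fixed number of additional data. The estimate is built from the weighted integral formula of Berndtsson and Andersson [17], [18], with a weight that is itself the mean of a statistic. This gives all the estimable parameters and the optimal ratio between SIRV and Gaussian sample sizes. To the best of the author's knowledge, these results and this use of the formula are new.

Section II presents the model. Sections III, IV and V deal with estimability, the comparison with Gaussian noise and the asymptotic distribution. Section VI gives examples. The longer proofs are placed in the Appendices.

## II. PROBLEM FORMULATION

Throughout, $m\ge2$ and $d=m^2-1$. The conjugate transpose is denoted by $H$, the spectral norm by $\|\cdot\|$, and the set of $m\times m$ Hermitian positive definite matrices by $\mathcal D$. The uniform probability on the unit sphere of $\mathbb C^m$ is $\sigma$. The exponents $q$ and $r$ satisfy $1/q+1/r=1$. Constants $c,C>0$ depend only on $m$ and $q$, unless a subscript shows a further dependence.

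### A. Statistical Framework

The data are $c_k=\sqrt{\tau_k}\,x_k$, $1\le k\le N$. The $x_k$ are independent $\mathcal{CN}(0,M)$ vectors, with $M\in\mathcal D$, and the textures $\tau_k>0$ are arbitrary. Let $\Theta=M^{-1}$. The directions $u_k=c_k/\|c_k\|$ are independent, with density [1]

$$p_\Theta(u)=\frac{\det\Theta}{(u^H\Theta u)^m}\tag{1}$$

with respect to $\sigma$.

A *parameter* is a function $\varphi:\mathcal D\to\mathbb C$ such that $\varphi(a\Theta)=\varphi(\Theta)$ for $a>0$. Vectors and matrices are treated entry by entry. A statistic $g$ is *texture-free* if it depends only on $u_1,\dots,u_N$. It is *unbiased* for $\varphi$ if $E_\Theta[g]=\varphi(\Theta)$ for all $\Theta\in\mathcal D$.

Let $\|g\|_q$ be the $L^q$ norm of $g$ when $M=I$. Since (1) is bounded above and away from zero, a moment of $g$ that is finite for one $M$ is finite for all $M$. The quantity under study is

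$$B_{N,q}(\varphi)=\inf\big\{\|g\|_q:\ g(u_1,\dots,u_N)\text{ is unbiased for }\varphi\big\},$$

with $\inf\emptyset=\infty$. In particular, $B_{N,2}(\varphi-\varphi(I))^2$ is the Barankin bound at $M=I$. Any other reference matrix reduces to this one by whitening.

**Remark II.1**

Nothing is lost by considering only texture-free estimates, if a moment of order $q\in(1,\infty)$ must be bounded uniformly in the textures. Let $P_{M,\tau}$ be the law of the data for deterministic textures. Consider the convex set of statistics that are unbiased under every $P_{M,\tau}$ and have norm at most $B$ in every $L^q(P_{I,\tau})$. It is compact for the topology generated by the weak topologies of these spaces. Indeed, the unbiasedness constraints are closed because $dP_{M,\tau}/dP_{I,\|M\|\tau}$ is bounded. Rescalings of the data act on this set by commuting continuous affine maps. If the set is not empty, the Markov–Kakutani theorem gives a fixed point, which is texture-free up to a null set.

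### B. Complex Test Points

The numerical range $W(Z)=\{u^HZu:\|u\|=1\}$ of a complex matrix is compact and convex. Define

$$\Xi=\{Z:0\notin W(Z)\},\qquad \kappa(Z)=\min_{\|u\|=1}|u^HZu|,\qquad \delta(Z)=\frac{\kappa(Z)}{\|Z\|}.$$

Up to scalar factors, $\Xi$ is the complex crown of harmonic analysis [19]. Only the following elementary facts are needed.

By convexity, each $Z\in\Xi$ has a rotation $e^{i\alpha}Z$ whose Hermitian part is at least $\kappa(Z)I$. Thus $\Xi$ is the union of the rotations of the convex set $\Xi_+=\{Z:Z+Z^H\in\mathcal D\}$, and it is connected. A parameter has at most one holomorphic extension to $\Xi$. This extension, still denoted by $\varphi$, is invariant under nonzero complex scalars. Moreover, for $Z\in\Xi$,

$$\|Z^{-1}\|\le\frac1{\kappa(Z)},\qquad Z^{-1}\in\Xi,\qquad \delta(Z^{-1})\ge\delta(Z)^2,\tag{2}$$

because $\|Zu\|\ge\kappa(Z)$ for unit $u$ and $(Zu)^HZ^{-1}(Zu)=\overline{u^HZu}$.

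Eq. (1) defines $p_Z$ for all $Z\in\Xi$, and $\int p_Z\,d\sigma=1$ by analytic continuation. Therefore

$$\omega_q(Z)=\|p_Z\|_{L^r(\sigma)}\quad\text{satisfies}\quad 1\le\omega_q(Z)\le\delta(Z)^{-m}.$$

Finally, let

$$S_{n,q}(\varphi)=\sup_{Z\in\Xi}\frac{|\varphi(Z)|}{\omega_q(Z)^n},$$

with $S_{n,q}(\varphi)=\infty$ if $\varphi$ has no holomorphic extension to $\Xi$.

## III. ESTIMABILITY ANALYSIS

If $g$ is unbiased for $\varphi$, then $Z\mapsto\int g\prod_kp_Z(u_k)\,d\sigma(u_k)$ is a holomorphic extension of $\varphi$. Hölder's inequality gives, for $1\le q\le\infty$,

$$S_{N,q}(\varphi)\le B_{N,q}(\varphi).\tag{3}$$

This is a bound of Chapman–Robbins type [20], with a complex test point. The main result is its converse.

**Theorem III.1 (Attainment of the complex test point bound)**

*Let $1<q<\infty$. There are an integer $K=K(m,q)$ and a constant $C$ such that, for every parameter $\varphi$ and every integer $n\ge0$,*

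$$S_{n+K,q}(\varphi)\ \le\ B_{n+K,q}(\varphi)\ \le\ C\,(n+1)^{d}\,S_{n,q}(\varphi).\tag{4}$$

*When the right-hand side is finite, it bounds the norm of the unbiased estimate (16), which is linear in $\varphi$. The integer $K$ is at most an absolute constant times $qm^4$, and it depends on $q$ only through $\lceil q\rceil$.*

*Proof:* See Appendix C. ∎

Thus, if $n_0$ is the least $n$ such that $\varphi/\omega_q^n$ is bounded on $\Xi$, the least number of data allowing a texture-free unbiased estimate in $L^q$ lies between $n_0$ and $n_0+K$.

**Theorem III.2 (Estimable parameters)**

*For a parameter $\varphi$, the following properties are equivalent:*

1. *$\varphi$ has a texture-free unbiased estimate for some $N$;*
2. *for each $q<\infty$, $\varphi$ has a texture-free unbiased estimate in $L^q$ for some $N$;*
3. *for some $n$, a statistic $f(x_1,\dots,x_n)$ of the Gaussian vectors is unbiased for $\varphi$, for all $M\in\mathcal D$;*
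4. *$\varphi$ extends holomorphically to $\Xi$, and $\delta^{\mu}\varphi$ is bounded on $\Xi$ for some $\mu\ge0$.*

Such a parameter will be called *estimable*.

*Proof:* The implications 2 ⇒ 1 ⇒ 3 are immediate. Lemma A.1 gives $\delta^{-1}\le C\omega_q^{2q}$, so 4 ⇒ 2 follows from Theorem III.1.

The implication 3 ⇒ 4 is the classical Laplace transform argument. With $X=(x_1,\dots,x_n)$, the function

$$F(Z)=\pi^{-mn}(\det Z)^n\int f(X)\,e^{-\mathrm{Tr}(X^HZX)}\,dX$$

is holomorphic on $\Xi_+$ and equals $\varphi$ on $\mathcal D$. By analytic continuation, $F(aZ)=F(Z)$ for $a>0$, and then on the convex set $\{a\in\mathbb C:aZ\in\Xi_+\}$. Hence $F$ extends to $\Xi$ by homogeneity. Choose $a$ with $|a|=1/\kappa(Z)$ such that the Hermitian part of $aZ$ is at least $I$. Then $|F(Z)|\le\delta(Z)^{-mn}E_I|f|$. ∎

## IV. COMPARISON WITH GAUSSIAN NOISE

By Theorem III.2, unknown textures do not change the set of estimable parameters. They do change the number of data required.

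A Gaussian statistic $f(X)$ is called *scale-invariant* if $f(aX)=f(X)$ for $a>0$. Every function of the SCM that ignores its scale is of this kind. A *replica* of $f$ is a texture-free statistic $g$ such that $E_\Theta[g]=E_\Theta[f]$ for all $\Theta$. Let $N_q(n)$ be the least $N$ such that every scale-invariant $f\in L^q$ of $n$ Gaussian vectors has a replica in $L^q$ based on $N$ data.

**Theorem IV.1 (Cost of the textures)**

*Let $1\le q<\infty$, $\gamma=2q/(q+1)$ and $K=K(m,\max(q,2))$. For all $m\ge2$ and $n\ge1$,*

$$\gamma\Big(n-\frac12\Big)\ \le\ N_q(n)\ \le\ \gamma n+K+1.\tag{5}$$

*The lower bound already holds for the indicator that the first diagonal entry of the SCM exceeds the second. A bounded replica of this indicator requires $N\ge2n-1$.*

*Proof:* A scale-invariant $f$ is a function of the direction of $\mathrm{vec}(X)$. This direction has the density (1) in dimension $mn$, with matrix $I_n\otimes\Theta$. Hence $\varphi(\Theta)=E_\Theta[f]$ extends holomorphically to $\Xi$, and

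$$|\varphi(Z)|\le\|f\|_q\,\|p_{I_n\otimes Z}\|_r.$$

In the notation of Appendix A, passing from $Z$ to $I_n\otimes Z$ replaces $\Gamma_r$ and $\Lambda$ by $\Gamma_r^n$ and $\Lambda^n$. For $q>1$, Eq. (7) in dimension $mn$ and Eq. (8) in dimension $m$ give

$$|\varphi|\le\|f\|_q\,\Gamma_r^{n/r}\le C^n\|f\|_q\,\omega_q^{\gamma n}.$$

Theorem III.1 then provides a replica with $\lceil\gamma n\rceil+K$ data.

For $q=1$, one has $|\varphi|\le\|f\|_1\Lambda^n$ and $\Gamma_{n+1}\ge(1+L^2)\Lambda^n$. Eq. (7), with exponents $1+1/n$ and $n+1$, gives $\Lambda^n\le C_n\,\omega_{1+1/n}^{n+1}$. Theorem III.1 with exponent $1+1/n$ provides a replica with $n+1+K$ data.

For the lower bound, let $f$ be the indicator in the statement. If $\Theta=\mathrm{diag}(\theta_1,\dots,\theta_m)$, then $\varphi(\Theta)$ is the $\mathrm{Beta}(n,n)$ distribution function at $\theta_2/(\theta_1+\theta_2)$. This is a polynomial of degree exactly $2n-1$ in that ratio. The identity extends to the diagonal matrices of $\Xi_+$. At

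$$Z_L=\mathrm{diag}(1+iL,\,1-iL,\,1,\dots,1),$$

the ratio is $(1-iL)/2$, so $|\varphi(Z_L)|$ has order $L^{2n-1}$ as $L\to\infty$.

On the other hand, $|p_{Z_L}(u)|=(1+L^2)(1+L^2y^2)^{-m/2}$, where $y=|u^{(1)}|^2-|u^{(2)}|^2$ has a bounded density under $\sigma$. Since $mr>1$, for $L\ge1$ and $1\le q\le\infty$,

$$\omega_q(Z_L)\le CL^{2-1/r}=CL^{1+1/q}.$$

By (3), a replica in $L^q$ requires $N(1+1/q)\ge2n-1$. ∎

## V. ASYMPTOTIC DISTRIBUTION

### A. Notations

The FP estimate solves

$$\widehat M_{FP}=\frac mN\sum_{k=1}^N\frac{u_ku_k^H}{u_k^H\widehat M_{FP}^{-1}u_k}.$$

Normalize it by $\mathrm{Tr}(M^{-1}\widehat M_{FP})=m$. With $v_k=M^{-1/2}u_k/\|M^{-1/2}u_k\|$, let

$$\Delta_{FP}=M^{-1/2}\widehat M_{FP}M^{-1/2}-I,\qquad \Delta_{TFP}=\frac mN\sum_{k=1}^Nv_kv_k^H-I.$$

For fixed $m$, it is known (see [2] and [4, Appendices D and E]) that $\sqrt N\Delta_{TFP}$ is asymptotically Gaussian and that

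$$\Delta_{FP}=\frac{m+1}{m}\,\Delta_{TFP}+o_P(N^{-1/2}).\tag{6}$$

### B. Results

Exact unbiasedness can be obtained with no first order loss of accuracy.

**Theorem V.1 (Unbiased version of the FP plug-in estimate)**

*Let $m$ be fixed and let $\varphi$ be estimable. For all sufficiently large $N$, there is a texture-free unbiased estimate $\widehat\varphi_N$ with finite variance such that, for every $M$,*

$$\widehat\varphi_N-\varphi\big(\widehat M_{FP}^{-1}\big)=o_P(N^{-1/2}).$$

*Proof:* See Appendix D. ∎

### C. Synthesis

Table I compares the rule of [4] with Theorem IV.1.

**TABLE I.** SIRV data needed per Gaussian datum ($m$ fixed, $n\to\infty$)

| Requirement | Ratio |
|---|---|
| Same asymptotic distribution with the FP estimate [4] | $(m+1)/m$ |
| Same mean, for all integrable statistics | $1$ |
| Same mean, finite variance preserved | $4/3$ |
| Same mean, finite moment of order $q$ preserved | $2q/(q+1)$ |
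| Same mean, boundedness preserved | at least $2$ |

The ratio $4/3$ does not improve with the dimension. For $m\ge4$ and large $n$, the $(m+1)n/m$ data of the asymptotic rule cannot reproduce, with finite variance, even the power function of the test comparing the powers of two channels.

## VI. EXAMPLES

By (2), condition 4 of Theorem III.2 may be checked in terms of either $M$ or $M^{-1}$. For a positive semidefinite $P$, the convexity of $W(Z)$ gives $|\mathrm{Tr}(PZ)|\ge\kappa(Z)\,\mathrm{Tr}(P)$. The following parameters are therefore estimable:

- the normalized covariance matrix $mM/\mathrm{Tr}(M)$;
- the squared coherence $M_{12}M_{21}/(M_{11}M_{22})$;
- the minimum variance filter $M^{-1}a/(a^HM^{-1}a)$, for a steering vector $a\ne0$.

The polarimetric entropy $-\mathrm{Tr}(\rho\log\rho)$, with $\rho=M/\mathrm{Tr}(M)$, is also estimable. Indeed, the eigenvalues of $Z/\mathrm{Tr}(Z)$ lie in the convex set $W(Z)/\mathrm{Tr}(Z)$, which contains $1/m$ but not $0$. They therefore avoid $(-\infty,0]$, and their modulus is at most $1/\delta(Z)$. The principal logarithm gives a holomorphic extension bounded by $C\delta^{-2}$.

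In contrast, the modulus of the coherence and the largest eigenvalue of $\rho$ are not estimable, since they are not differentiable at $M=I$. Real analyticity is not sufficient either. The effective rank $(\mathrm{Tr}M)^2/\mathrm{Tr}(M^2)$ has a pole at $I+iT\in\Xi$ when $T$ is Hermitian, $\mathrm{Tr}(T)=0$ and $\mathrm{Tr}(T^2)=m$. It is thus not estimable for any $N$, although its reciprocal is estimable.

## VII. CONCLUSION

The parameters that can be estimated without bias in zero-mean complex SIRV noise have been characterized. The number of data needed for a finite moment of order $q\in(1,\infty)$ has been determined up to an additive constant. Reproducing all finite-variance Gaussian statistics that ignore the scale takes one third more data, to leading order, in every dimension.

These results have limits. The constant $K$ is large and has not been optimized, and the estimates are multiple integrals whose computation is not addressed. A replica has the mean of the Gaussian statistic, but not necessarily its variance or its range. In particular, an unbiased matrix estimate need not be positive definite. Real-valued data and the existence of bounded replicas are not treated.

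## APPENDIX A
## LEMMA A.1

Let $Z\in\Xi$. A rotation changes neither $p_Z$ nor $\delta(Z)$. One may thus assume that the smallest closed sector with vertex $0$ containing $W(Z)$ is symmetric about the positive axis. Then

$$Z=A^{1/2}(I+iT)A^{1/2},$$

where $A\in\mathcal D$ and $T$ is Hermitian, with extreme eigenvalues $L\ge0$ and $-L$. Let $a$ be the smallest eigenvalue of $A$, and set

$$\Gamma_r=\det(I+T^2)^{r/2}\Big(\frac{\det A}{a^m}\Big)^{r-1},\qquad \Lambda=\det(I+T^2)^{1/2}\,\frac{\det A}{a^m}.$$

**Lemma A.1**

*For $1<q<\infty$ and $\gamma=2q/(q+1)$,*

$$\frac{c\,\Gamma_r}{1+L}\le\omega_q^r\le\Gamma_r,\qquad \omega_1\le\Lambda,\tag{7}$$

$$\Gamma_r^{1/r}\le C\omega_q^{\gamma},\qquad \delta^{-1}\le C\omega_q^{2q}.\tag{8}$$

*Proof:* Let $v=A^{1/2}u/\|A^{1/2}u\|$. It is uniform when $u$ has density $p_A$, and

$$\frac{p_Z(u)}{p_A(u)}=\frac{\det(I+iT)}{(1+iv^HTv)^m},\qquad p_A(u)=\det A\,(v^HA^{-1}v)^m.$$

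Writing $|p_Z|^r=|p_Z/p_A|^r\,p_A^{r-1}\,p_A$ leads to

$$\omega_q^r=\Gamma_r\int|1+iv^HTv|^{-mr}\,(a\,v^HA^{-1}v)^{m(r-1)}\,d\sigma(v).\tag{9}$$

Since $|1+iv^HTv|\ge1$ and $a\,v^HA^{-1}v\le1$, both upper bounds in (7) follow.

For the lower bound, use an eigenbasis of $T$ with $T_{11}=L$ and $T_{22}=-L$. The vector of the $t_j=|v^{(j)}|^2$ is uniform on the simplex and independent of the phases. Let $y=-\sum_{j\ge3}T_{jj}t_j/L$, with $y=0$ if $L=0$. Consider the event

$$\mathcal E=\Big\{\frac1{8m}\le t_j\le\frac1{4m}\ \text{ for }j\ge3,\quad |t_1-t_2-y|\le\frac1{4(1+L)}\Big\}.$$

The first conditions give $|y|\le1/4$ and $t_1+t_2\ge3/4$. Given $t_3,\dots,t_m$, the difference $t_1-t_2$ is uniform on $[-(t_1+t_2),t_1+t_2]$. Hence $\sigma(\mathcal E)\ge c/(1+L)$. On $\mathcal E$, all the $t_j$ are at least $1/(8m)$, and $|v^HTv|=L|t_1-t_2-y|\le1/4$.

Let $e$ be a unit eigenvector of $A$ for $a$, so that $a\,v^HA^{-1}v\ge|e^Hv|^2$. Choose $j$ with $|e^{(j)}|^2\ge1/m$. The function $z\mapsto|\alpha+\beta z|^s$ is subharmonic for $s>0$. Therefore the mean of $|e^Hv|^{2m(r-1)}$ over the phase of $v^{(j)}$ is at least $|e^{(j)}v^{(j)}|^{2m(r-1)}$, which is at least $(8m^2)^{-m(r-1)}$ on $\mathcal E$. Restricting (9) to $\mathcal E$ completes the proof of (7).

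Next, $\det(I+T^2)\ge(1+L^2)^2$ and $\det A/a^m\ge\|A\|/a$, so

$$\Gamma_r\ge(1+L^2)^r\,(\|A\|/a)^{r-1}.\tag{10}$$

Thus $1+L\le\sqrt2\,\Gamma_r^{1/(2r)}$, and (7) gives $\omega_q^r\ge c\,\Gamma_r^{1-1/(2r)}$. This is the first part of (8), because $2r/(2r-1)=\gamma$.

Finally, $\kappa(Z)\ge a$ and $\|Z\|\le\|A\|\sqrt{1+L^2}$, so (10) gives $\Gamma_r\ge\delta^{-(r-1)}$. Hence $\omega_q^r\ge c\,\Gamma_r^{1/2}\ge c\,\delta^{-(r-1)/2}$. This is the second part of (8), because $(r-1)/r=1/q$. ∎

## APPENDIX B
## LEMMA B.1

Estimates computed from disjoint groups of data can be multiplied. Their means then multiply, and so do their $L^q$ norms. The following lemma supplies the elementary factors.

**Lemma B.1**

*Let $1<q<\infty$, $k=\lceil q\rceil+1$ and $b=(4k+2)(m-1)$. For every unit vector $u$, each entry of $\Theta/(u^H\Theta u)$ has a texture-free unbiased estimate based on $b$ data. It is jointly measurable in $u$ and the data, and its $L^q$ norm is at most $C$.*

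*Proof:* By polarization, it suffices to estimate $a^H\Theta a/(u^H\Theta u)$ for a unit vector $a$.

The complex line orthogonal to $m-1$ data has the same law as the line spanned by $y\sim\mathcal{CN}(0,\Theta)$. For $M=I$, this follows from unitary invariance. In general, multiplying the data by $M^{1/2}$ multiplies their normal vector by $M^{-1/2}$.

The ratio $z=a^Hy/u^Hy$ depends only on this line, so the $b$ data give $4k+2$ independent copies of $z$. Gaussian regression shows that $z=\beta+s\xi$ in law, where

$$\beta=\frac{a^H\Theta u}{u^H\Theta u},\qquad |\beta|^2+s^2=\frac{a^H\Theta a}{u^H\Theta u},$$

and $\xi$ is the ratio of two independent standard complex Gaussian variables. Thus $\xi$ is symmetric and $\Pr(|\xi|>t)=1/(1+t^2)$.

Take the medians of the real and imaginary parts of $2k+1$ copies of $z$. The resulting variable $\widehat\beta$ is symmetric about $\beta$ and has finite moments of all orders below $2k+2$. The other copies give an independent $\widehat\beta'$, and $\widehat\beta\,\overline{\widehat\beta'}$ is unbiased for $|\beta|^2$.

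For $s^2$, a product of fractional powers is used, as in [12]:

$$\widehat{s^2}=\big(E|\xi-\xi'|^{2/k}\big)^{-k}\prod_{j=1}^k|z_{2j-1}-z_{2j}|^{2/k},$$

where $\xi'$ is an independent copy of $\xi$. This estimate is unbiased, and it is in $L^q$ because $2q/k<2$. The required estimate is $\widehat\beta\,\overline{\widehat\beta'}+\widehat{s^2}$. Its norm is bounded uniformly in $a$ and $u$, since $|\beta|^2+s^2=1$ when $M=I$. ∎

## APPENDIX C
## PROOF OF THEOREM III.1

The left inequality in (4) is (3). For the right one, assume that $S=S_{n,q}(\varphi)$ is finite, and write $\omega=\omega_q$.

Identify $\Omega=\{\zeta\in\Xi:\zeta_{11}=1\}$ with an open subset of $\mathbb C^d$. Its coordinates $\zeta_1,\dots,\zeta_d$ are the other entries of $\zeta$, and its Lebesgue measure is $dV$. On $\Omega$ one has $\kappa\le1\le\|\zeta\|$, so that

$$\|\zeta\|\le1/\delta(\zeta),\qquad 1/\kappa(\zeta)\le1/\delta(\zeta).\tag{11}$$

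The true matrix is normalized by $\Theta_{11}=1$. Let

$$K_1=(2m-1)\,d\,b,\qquad K_2=2\lceil q\rceil\big((2m+3)d+1\big),\qquad K=K_1+K_2,$$

and $\nu=n+K_2$. By (8) and (11),

$$|\varphi|\,\omega^{-\nu}\,\delta^{-(2m+1)d}\le CS\,\delta^{2d+1}\le CS\,\|\zeta\|^{-2d-1},\tag{12}$$

and the last function is integrable on $\Omega$.

*1) The weight.* Define

$$h(\zeta,u)=\frac{|p_\zeta(u)|^r}{p_\zeta(u)\,\omega(\zeta)^r},\qquad Q(\zeta,\Theta)=\int h(\zeta,u)\,p_\Theta(u)\,d\sigma(u).$$

The function $h$ is smooth because $p_\zeta$ does not vanish. It satisfies

$$\int h(\zeta,u)\,p_\zeta(u)\,d\sigma(u)=1,\qquad \|h(\zeta,\cdot)\|_q=\frac1{\omega(\zeta)}.$$

In particular, $|Q|\le C_\Theta/\omega$.

By (2) and (11), $|\partial\log p_\zeta(u)/\partial\zeta_l|\le(m+1)/\delta$. Moreover, $\partial\log\omega/\partial\bar\zeta_l$ is half of a weighted mean of the conjugates of these derivatives. Hence

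$$\Big|\frac{\partial\log\omega}{\partial\bar\zeta_l}\Big|\le\frac C\delta,\qquad \Big|\frac{\partial h}{\partial\bar\zeta_l}\Big|\le\frac{C\,|h|}{\delta}.\tag{13}$$

*2) An estimable decomposition of $Q-1$.* Write $\ell(Z)=u^HZu$. Then

$$p_\Theta(u)-p_\zeta(u)=\frac{\det\Theta-\det\zeta}{\ell(\Theta)^m}-\det\zeta\ \,\ell(\Theta-\zeta)\sum_{l=1}^m\frac1{\ell(\Theta)^l\,\ell(\zeta)^{m+1-l}}.$$

Also, $\det\Theta-\det\zeta=\sum_jP_j(\zeta,\Theta)(\Theta_j-\zeta_j)$ for fixed polynomials $P_j$ of degree at most $m-1$. Therefore

$$p_\Theta(u)-p_\zeta(u)=\sum_{j=1}^dF_j(u,\zeta,\Theta)\,(\Theta_j-\zeta_j),$$

where $F_j$ is a polynomial of degree at most $2m-1$ in $\Theta_1,\dots,\Theta_d$ and $1/\ell(\Theta)$. Its coefficients are holomorphic in $\zeta$ and, by (11), bounded by $C\delta(\zeta)^{-2m}$.

The variables $\Theta_j=\Theta_j/\Theta_{11}$ and $1/\ell(\Theta)=\Theta_{11}/(u^H\Theta u)$ are all covered by Lemma B.1. Thus $F_j$ has an unbiased estimate $\widehat F_j(u,\zeta)$ based on $(2m-1)b$ data, with norm at most $C\delta^{-2m}$.

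Put $s_j=\int hF_j\,d\sigma$. Since $F_j$ is holomorphic in $\zeta$,

$$Q=1+\sum_js_j\,(\Theta_j-\zeta_j),\qquad \frac{\partial s_j}{\partial\bar\zeta_l}=\int\frac{\partial h}{\partial\bar\zeta_l}\,F_j\,d\sigma.$$

Replace $F_j$ by $\widehat F_j$ in the last integral. By (13), $\|h\|_1\le1$ and Minkowski's inequality, this gives an unbiased estimate of $\partial s_j/\partial\bar\zeta_l$ with norm at most $C\delta^{-2m-1}$. In particular, $|\partial s_j/\partial\bar\zeta_l|\le C_\Theta\delta^{-2m-1}$.

Use a separate group of data for each row of

$$J(\zeta,\Theta)=\det\big(\partial s_j/\partial\bar\zeta_l\big)_{1\le j,l\le d}.$$

Expanding the determinant gives a jointly measurable estimate $\widehat J(\zeta)$, based on $K_1$ data, such that

$$E_\Theta\big[\widehat J(\zeta)\big]=J(\zeta,\Theta),\qquad \|\widehat J(\zeta)\|_q\le C\delta(\zeta)^{-(2m+1)d}.\tag{14}$$

*3) The reproducing formula.* It will now be shown that

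$$\varphi(\Theta)=\frac{(\nu+d)!}{\nu!\,\pi^d}\int_\Omega\varphi(\zeta)\,Q(\zeta,\Theta)^\nu\,J(\zeta,\Theta)\,dV(\zeta).\tag{15}$$

Fix $\Theta$. Let $\iota$ be interior multiplication by $2\pi i\sum_j(\zeta_j-\Theta_j)\,\partial/\partial\zeta_j$, and let $\nabla=\iota-\bar\partial$. This is an antiderivation with $\nabla^2=0$. Two facts are taken from [18, Proposition 2.1 and its proof].

- Let $G=G_0+\dots+G_d$ be a smooth form with compact support in $\Omega$, with $G_l$ of bidegree $(l,l)$. If $\nabla G=0$ and $G_0(\Theta)=1$, then $\varphi(\Theta)=\int\varphi\,G_d$ for every holomorphic $\varphi$.
- Let $w=\partial|\zeta-\Theta|^2/(2\pi i|\zeta-\Theta|^2)$, with the Euclidean norm of $\mathbb C^d$. The form $U=\sum_{l=1}^dw\wedge(\bar\partial w)^{l-1}$ satisfies $\nabla U=1$ for $\zeta\ne\Theta$.

The coefficients of $U$ are bounded outside any neighborhood of $\Theta$.

Let $s=(2\pi i)^{-1}\sum_js_j\,d\zeta_j$. The form $Q+\bar\partial s=1-\nabla s$ is annihilated by $\nabla$, and $Q(\Theta,\Theta)=1$.

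Let $\chi$ be a smooth function equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and put $\chi_\varepsilon=\chi(\varepsilon\omega)$. By (8) and (11), $\chi_\varepsilon$ has compact support in $\Omega$. It equals $1$ on any given compact set when $\varepsilon$ is small. By (13), $|\bar\partial\chi_\varepsilon|\le C/\delta$, uniformly in $\varepsilon$. For small $\varepsilon$, the first fact therefore applies to

$$G=(\chi_\varepsilon-\bar\partial\chi_\varepsilon\wedge U)\wedge(Q+\bar\partial s)^{\nu+d}.$$

Since $(\bar\partial s)^d=d!\,\pi^{-d}J\,dV$, the term of $\varphi G_d$ that does not contain $\bar\partial\chi_\varepsilon$ is

$$\frac{(\nu+d)!}{\nu!\,\pi^d}\,\chi_\varepsilon\,\varphi\,Q^\nu J\,dV.$$

Every other term contains $\bar\partial\chi_\varepsilon$, at least $\nu$ factors $Q$ and at most $d-1$ factors $\bar\partial s$. It tends pointwise to zero with $\varepsilon$. All the terms are bounded by $C_{\Theta,n}\,|\varphi|\,\omega^{-\nu}\delta^{-(2m+1)d}$, which is integrable by (12). Dominated convergence proves (15).

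*4) The estimate.* Compute $\widehat J$ from the last $K_1$ of the $\nu+K_1=n+K$ data, and define

$$\widehat\varphi=\frac{(\nu+d)!}{\nu!\,\pi^d}\int_\Omega\varphi(\zeta)\,\Big(\prod_{k=1}^{\nu}h(\zeta,u_k)\Big)\,\widehat J(\zeta)\,dV(\zeta).\tag{16}$$

By (14), the $L^q$ norm of the integrand is at most $C|\varphi|\,\omega^{-\nu}\delta^{-(2m+1)d}$. Eq. (12) and Minkowski's inequality show that the integral converges absolutely almost surely, and that

$$\|\widehat\varphi\|_q\le C(\nu+d)^dS\le C(n+1)^dS.$$

Since $p_\Theta$ is bounded, Fubini's theorem applies under every $\Theta$. The product in (16) has mean $Q^\nu$ and is independent of $\widehat J$, which has mean $J$. Hence $E_\Theta[\widehat\varphi]=\varphi(\Theta)$ by (15). ∎

## APPENDIX D
## PROOF OF THEOREM V.1

The estimate is a classical one-step estimate on a split sample, whose bias is removed with Theorem III.1 for $q=2$. One may assume that $\mathrm{Tr}(M)=m$.

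Split the data into four blocks of size $N_1=\lfloor N^{2/3}\rfloor$ and a main block of size $N'=N-4N_1$. Let $P$ be the FP estimate of the first block, scaled to trace $m$. Replace it by $I$ if it is undefined or if its condition number exceeds $N$. For each $N$, $P$ stays in a compact subset of $\mathcal D$. By (6), $P=M+O_P(N_1^{-1/2})$.

The other data are multiplied by $P^{-1/2}$. Given $P$, their directions have density $p_{\Theta'}$, where $\Theta'$ is $P^{1/2}\Theta P^{1/2}$ scaled so that $\Theta'_{11}=1$. The function $\varphi_P(Z)=\varphi(P^{-1/2}ZP^{-1/2})$ satisfies $\varphi_P(\Theta')=\varphi(\Theta)$.

*1) Linear part.* Write the differential of $\varphi_P$ at $I$ as $\Delta\mapsto\mathrm{Tr}(G_P\Delta)$. Scale invariance gives $\mathrm{Tr}(G_P)=0$. Let

$$\psi_P(v)=-(m+1)\,v^HG_Pv,\qquad \lambda_P(Z)=\int\psi_P\,p_Z\,d\sigma.$$

The differential of $p_Z(v)$ at $I$ is $\mathrm{Tr}(\Delta)-m\,v^H\Delta v$, and

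$$\int(v^HG_Pv)(v^H\Delta v)\,d\sigma(v)=\frac{\mathrm{Tr}(G_P\Delta)}{m(m+1)}.$$

Therefore $R_P=\varphi_P-\varphi_P(I)-\lambda_P$ vanishes at $I$, together with its differential. Congruence by $P^{-1/2}$ divides $\delta$ by at most the condition number of $P$. Thus $|R_P|\le C_{\varphi,P}\,\delta^{-\mu}$, where $\mu$ does not depend on $P$ and $C_{\varphi,P}$ is locally bounded in $P$.

*2) Remainder.* For $Z\in\Omega$, the convex set $W(Z)$ contains $1$. Hence $Z_t=I+t(Z-I)$ satisfies $W(Z_t)\subset W(Z)$ and $\|Z_t\|\le\|Z\|$ for $0\le t\le1$. Taylor's formula in $\Omega$ gives

$$R_P(Z)=\sum_{j,l}(Z-I)_j\,(Z-I)_l\,R_{P,jl}(Z),\qquad R_{P,jl}(Z)=\int_0^1(1-t)\,\partial_j\partial_lR_P(Z_t)\,dt.$$

On the ball of radius $\kappa(Z)/2$ about $Z_t$, one has $\delta\ge\delta(Z)/3$. Cauchy's estimates and (11) then give $|R_{P,jl}|\le C_{\varphi,P}\,\delta^{-\mu-2}$.

Extend $R_{P,jl}$ to $\Xi$ by homogeneity. By (8) and Theorem III.1, it has an unbiased estimate based on a number of data that does not depend on $P$. Its $L^2$ norm is locally bounded in $P$, and it is measurable in $P$ by (16). Lemma B.1 gives unbiased estimates of the $(\Theta'-I)_j$.

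*3) Construction.* Average these estimates over disjoint groups of whitened data. The second and third blocks give estimates $\widehat a_j$ and $\widehat a'_j$ of $(\Theta'-I)_j$. The fourth gives an estimate $\widehat R_{jl}$ of $R_{P,jl}(\Theta')$. With $\eta_P(u)=\psi_P(P^{-1/2}u/\|P^{-1/2}u\|)$, define

$$\widehat\varphi_N=\varphi_P(I)+\frac1{N'}\sum_{k\in\text{main block}}\eta_P(u_k)+\sum_{j,l}\widehat a_j\,\widehat a'_l\,\widehat R_{jl}.$$

Given $P$, the blocks are independent, so the conditional mean is

$$\varphi_P(I)+\lambda_P(\Theta')+R_P(\Theta')=\varphi(\Theta).$$

The conditional second moment is bounded on the compact range of $P$. Thus $\widehat\varphi_N$ is unbiased and has finite variance.

*4) Expansion.* With probability tending to one, $P$ lies in a fixed compact neighborhood of $M$. There, the elementary estimates have uniformly bounded second moments. Hence $\widehat a_j$ and $\widehat a'_l$ are $O_P(N_1^{-1/2})$, and $\widehat R_{jl}=O_P(1)$. The last sum in $\widehat\varphi_N$ and $R_P(\Theta')$ are therefore both $O_P(1/N_1)=o_P(N^{-1/2})$, so that

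$$\widehat\varphi_N-\varphi(\Theta)=\frac1{N'}\sum_{k\in\text{main block}}\big(\eta_P(u_k)-\lambda_P(\Theta')\big)+o_P(N^{-1/2}).$$

The summands are conditionally centered. Moreover, $\eta_P\to\eta_M$ uniformly in probability, and $E_\Theta[\eta_M]=0$. The conditional Chebyshev inequality and $N_1=o(N)$ give

$$\widehat\varphi_N-\varphi(\Theta)=\frac1N\sum_{k=1}^N\eta_M(u_k)+o_P(N^{-1/2})=-\frac{m+1}m\,\mathrm{Tr}(G_M\Delta_{TFP})+o_P(N^{-1/2}).$$

On the other hand,

$$\varphi\big(\widehat M_{FP}^{-1}\big)=\varphi_M\big((I+\Delta_{FP})^{-1}\big)=\varphi(\Theta)-\mathrm{Tr}(G_M\Delta_{FP})+O_P(1/N).$$

Eq. (6) concludes the proof. ∎

## REFERENCES

[1] E. Ollila, D. E. Tyler, V. Koivunen and H. V. Poor, "Complex Elliptically Symmetric Distributions: Survey, New Results and Applications", *IEEE Trans.-SP*, vol. 60, no. 11, pp. 5597-5625, 2012.

[2] D. E. Tyler, "A Distribution-Free M-Estimator of Multivariate Scatter", *Ann. Statist.*, vol. 15, no. 1, pp. 234-251, 1987.

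[3] F. Pascal, Y. Chitour, J.-P. Ovarlez, P. Forster and P. Larzabal, "Covariance Structure Maximum-Likelihood Estimates in Compound Gaussian Noise: Existence and Algorithm Analysis", *IEEE Trans.-SP*, vol. 56, no. 1, pp. 34-48, 2008.

[4] F. Pascal, P. Forster, J.-P. Ovarlez and P. Larzabal, "Performance Analysis of Covariance Matrix Estimates in Impulsive Noise", *IEEE Trans.-SP*, vol. 56, no. 6, pp. 2206-2217, 2008.

[5] M. Mahot, F. Pascal, P. Forster and J.-P. Ovarlez, "Asymptotic Properties of Robust Complex Covariance Matrix Estimates", *IEEE Trans.-SP*, vol. 61, no. 13, 2013.

[6] G. Drašković and F. Pascal, "New Insights into the Statistical Properties of M-Estimators", *IEEE Trans.-SP*, vol. 66, no. 16, 2018.

[7] T. Zhang, X. Cheng and A. Singer, "Marčenko-Pastur Law for Tyler's M-Estimator", *J. Multivariate Anal.*, vol. 149, pp. 114-123, 2016.

[8] L. C. Lau and A. Ramachandran, "Optimal Bounds for Tyler's M-Estimator for Elliptical Distributions", arXiv:2510.13751, 2025.

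[9] E. Raninen and E. Ollila, "Bias Adjusted Sign Covariance Matrix", *IEEE SP Letters*, vol. 29, 2022.

[10] J. Elmerraji, J. C. Spall and M. Díaz, "High-Dimensional Regularization of the Spatial Sign Covariance Matrix for Robust Shape Estimation", arXiv:2610.02633, 2026.

[11] P. McCullagh, "Möbius Transformation and Cauchy Parameter Estimation", *Ann. Statist.*, vol. 24, no. 2, pp. 787-808, 1996.

[12] Y. Akaoka, K. Okamura and Y. Otobe, "Limit Theorems for Quasi-Arithmetic Means of Random Variables with Applications to Point Estimations for the Cauchy Distribution", arXiv:2104.06110, 2021.

[13] P. R. Halmos, "The Theory of Unbiased Estimation", *Ann. Math. Statist.*, vol. 17, pp. 34-43, 1946.

[14] E. W. Barankin, "Locally Best Unbiased Estimates", *Ann. Math. Statist.*, vol. 20, pp. 477-501, 1949.

[15] Z. Jabbar, Y. Jiang and A. A. Popov, "Unbiased Estimation of Squared Concentration in the Fisher-von Mises-Langevin Distribution and the Impossibility of Unbiased Concentration", arXiv:2606.04267, 2026.

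[16] Yu. V. Linnik, "Statistical Problems with Nuisance Parameters", *American Mathematical Society*, 1968.

[17] B. Berndtsson and M. Andersson, "Henkin-Ramirez Formulas with Weight Factors", *Ann. Inst. Fourier*, vol. 32, no. 3, pp. 91-110, 1982.

[18] M. Andersson, "Integral Representation with Weights II, Division and Interpolation", *Math. Z.*, vol. 254, pp. 315-332, 2006; arXiv:math/0511238.

[19] B. Krötz and R. J. Stanton, "Holomorphic Extensions of Representations: (I) Automorphic Functions", *Ann. of Math.*, vol. 159, pp. 641-724, 2004.

[20] D. G. Chapman and H. Robbins, "Minimum Variance Estimation Without Regularity Assumptions", *Ann. Math. Statist.*, vol. 22, pp. 581-586, 1951.
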